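\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\bs}{{\mathbf s}}
\newcommand{\bt}{{\mathbf t}}
\numberwithin{equation}{section}

\begin{document}

\title{On Stability of the Infinite Server Queue under the Worst and the Best Coupling of Its Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how the stability of the infinite server queue depends on the joint law of its two inputs. The inter-arrival times are iid, the service times are iid, and the two sequences are coupled in an arbitrary stationary ergodic way. The coupling can matter only when both means are infinite. For arbitrary marginal distributions, we give a series test that is necessary and sufficient for the maximum dater sequence to have a stationary version under every coupling. We also identify the arrival processes for which this test agrees with the one for independent inputs. We then consider inter-arrival tails that are regularly varying with index in $(-1,0)$ and satisfy the von Mises condition. Here some coupling is stable if and only if the maximal relative excess of the service tail over the inter-arrival tail is square summable over dyadic scales. When the inter-arrival mean is infinite, the first test also governs the single server queue. An example shows that the second does not.
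\end{abstract}

Keywords: Infinite server queue, maximum dater, infinite mean distributions, stationary couplings

\section{Introduction}

Consider a queue at which customer $n\in\Z$ arrives at time $T_n$, with $T_0=0$, and brings a service time $s_n$. Put $t_n=T_n-T_{n-1}$. With infinitely many servers, the time needed to clear the work present just after the $n$'th arrival is the \textit{maximum dater} $X_n$, and
\begin{equation}\label{rec}
X_{n+1}=\max(X_n-t_{n+1},\,s_{n+1}).
\end{equation}
For stationary ergodic input, S.~Foss and P.W.~Glynn (2025), extending work of E.~Altman (2005), show that
\[ X_n^*=\sup_{j\le n}\,[s_j-(T_n-T_j)] \]
is the unique stationary solution of \eqref{rec} whenever it is finite. With $\tilde s_n=s_{-n}$ and $\widetilde T_n=-T_{-n}$, this random variable (rv) and the single server waiting time of R.M.~Loynes (1962) are
\[ X_0^*=\sup_{n\ge0}\,[\tilde s_n-\widetilde T_n],\qquad W_0^*=\sup_{n\ge0}\,[\tilde s_1+\dots+\tilde s_n-\widetilde T_n]. \]

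Suppose that the $s_n$'s are independent and identically distributed (iid) with distribution $F$, and that the $t_n$'s are iid with distribution $G$. Write $\bar F=1-F$, $\bar G=1-G$, and
\[ m(x)=\E\min(t_1,x),\qquad U(x)=x/m(x). \]
Theorem 2.1 of C.M.~Goldie and R.A.~Maller (2000) contains the following fact. If $(\xi_n,\tau_n)$ are iid pairs and $\tau_1$ has distribution $G$, then
\begin{equation}\label{GM}
\sup_n\,[\xi_n-\tau_1-\dots-\tau_{n-1}]<\infty\ \text{a.s.}\iff \E[U(\xi_1);\,\xi_1>0]<\infty .
\end{equation}
So, when the two input sequences are independent of each other, $X_0^*$ is a.s.\ finite precisely when
\begin{equation}\label{ind}
\E\,U(s_1)<\infty .
\end{equation}
If $\E t_1=\infty$, this is also the test of K.B.~Erickson (1973) for $W_0^*<\infty$. Foss and Glynn call for a fuller theory of the infinite server queue in terms of marginal distributions. We ask how much the marginals determine when each sequence stays iid, but the independence \textit{between} the sequences is dropped. For which $F$ and $G$ is the queue stable however the sequences are coupled, and for which can a coupling be found that makes it stable?

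These questions have no content under the usual moment conditions. If $\E s_1<\infty$, then $\tilde s_n=o(n)$ a.s.\ and $X_0^*$ is finite. If $\E t_1<\infty=\E s_1$, then $\limsup \tilde s_n/n=\infty$ a.s.\ and $X_0^*$ is infinite. Neither conclusion involves the coupling. Work on queues with correlated inputs has accordingly concentrated on waiting time distributions; see E.S.~Badila, O.J.~Boxma and J.A.C.~Resing (2014) and their references. The closest results on stability and recurrence that we know of concern iid pairs. They are \eqref{GM} and the criteria of G.~Alsmeyer, D.~Buraczewski and A.~Iksanov (2017) and M.P.W.~Zerner (2018).

In Section 2, we answer the first question for all $F$ and $G$. Theorem 1 gives an explicit series test, and shows that every coupling is stable exactly when a deterministic sequence eventually separates $\tilde s_n$ from $\widetilde T_n$. If $\E t_1=\infty$, the same test applies to a single server. The test can be strictly stronger than \eqref{ind}, so dependence alone can destabilize a positive recurrent $GI/GI/\infty$ queue. Section 3 determines the arrival processes for which this can happen; see Theorem 2.

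Section 4 answers the second question for all $F$, provided that $\bar G$ is a smooth regularly varying tail with index in $(-1,0)$. By Theorem 3, the service tail may exceed the inter-arrival tail, and the exact tolerance is a square summability condition. We end by showing that a single server has a smaller tolerance.

\section{Stability under Every Coupling}

Throughout the paper, $F$ and $G$ are distributions on $(0,\infty)$, and we work under:
\begin{assumption}\label{a1}
The sequence $((s_n,t_n):n\in\Z)$ is stationary and ergodic, $(s_n)$ is iid with distribution $F$, and $(t_n)$ is iid with distribution $G$.
\end{assumption}
\noindent We call the law of such a sequence a \textit{coupling}. In ergodic theory it is an ergodic joining, a notion that goes back to H.~Furstenberg (1967). A coupling is \textit{stable} if $X_0^*<\infty$ a.s. This event is shift invariant, so its probability is 0 or 1.

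Our constructions need only be stationary. Indeed, iid laws are ergodic, so almost every ergodic component of a stationary sequence with the two prescribed iid marginals is a coupling.

For $k\ge1$, put
\[ h_k=\inf_{y>0}\Big[\,2^k\bar F\big(2^km(y)\big)+\exp\big(-2^km(y)/y\big)\Big]. \]

\begin{theorem}\label{thm1}
For any $F$ and $G$, the following are equivalent:
\begin{enumerate}[label=\alph*)]
\item every coupling is stable;
\item $\sum_k h_k<\infty$;
\item there are constants $a_n$ such that $\tilde s_n\le a_n$ eventually a.s.\ and $\widetilde T_n\ge a_n$ eventually a.s.
\end{enumerate}
If $\E t_1=\infty$, they are also equivalent to:
\begin{enumerate}[label=\alph*),start=4]
\item $W_0^*<\infty$ a.s.\ under every coupling.
\end{enumerate}
\end{theorem}

For one pair of rv's with given marginals, it is classical that the largest probability of one exceeding the other is governed by a deterministic separating level; see L.~R\"uschendorf (1982). The difficulty here is to act on many scales at once while keeping both sequences iid and the pair stationary. The next result does so by a block construction in the spirit of cutting and stacking.

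\begin{proposition}\label{swap}
Let $(s_n')$ and $(t_n')$ be iid sequences of non-negative rv's, and let $K$ be a finite set of positive integers. Suppose that $x_k,\varepsilon_k>0$ satisfy $\sum_{k\in K}\varepsilon_k\ge1$ and
\[ \PP\Big(\max_{1\le i\le 2^{k-1}}s_i'>x_k\Big)\ge32\varepsilon_k,\qquad \PP\Big(\sum_{i=1}^{2^k}t_i'\le \frac{x_k}2\Big)\ge32\varepsilon_k \]
for $k\in K$. Call the index $i$ \emph{exposed} if there are $k\in K$ and $i'\in(i-2^k,i)$ with $s'_{i'}>x_k$ and $t'_{i'+1}+\dots+t_i'\le x_k/2$. Then the two sequences can be made jointly stationary in such a way that $0$ is exposed with probability at least $1/12$.
\end{proposition}

\begin{proof}
Put $\varepsilon_k=0$ for $k\notin K$. For $0\le k\le\max K$, we build the law $\pi_k$ of a triple $(\bs,\bt,Z)$. Here $\bs$ and $\bt$ are vectors of length $2^k$, each with its prescribed iid law. The label $Z$ lies in $[0,1]$, and at least a fraction $Z/2$ of the indices are exposed by an $i'$ inside the block. Under $\pi_0$, the two coordinates are independent and $Z=0$.

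Given $\pi_{k-1}$, let $\rho$ be the law obtained by concatenating two independent $\pi_{k-1}$-blocks and averaging their labels. If $k\notin K$, set $\pi_k=\rho$. If $k\in K$, let $A$ be the event that an entry in the first half of $\bs$ exceeds $x_k$, and let $B$ be the event that the entries of $\bt$ sum to at most $x_k/2$. Draw $(\bs^A,\bt^A)$ from $\rho(\cdot\mid A)$ and, independently, $(\bs^B,\bt^B)$ from $\rho(\cdot\mid B)$. Writing $\mathcal L$ for law, set
\[ \pi_k=\big[\rho-\varepsilon_k\rho(\cdot\mid A)-\varepsilon_k\rho(\cdot\mid B)\big]+\varepsilon_k\mathcal L(\bs^A,\bt^B,1)+\varepsilon_k\mathcal L(\bs^B,\bt^A,0). \]
The bracket is a non-negative measure, since $\rho(A),\rho(B)\ge32\varepsilon_k$. The exchange alters neither the law of $\bs$ nor that of $\bt$. In the block $(\bs^A,\bt^B)$ the whole second half is exposed. So $\pi_k$ has the required properties.

An exchange may destroy exposures created earlier, and we must bound this loss. Let $q_k$ and $v_k$ be the mean and variance of $Z$ under $\pi_k$. Under $\rho$ they are $q_{k-1}$ and $v_{k-1}/2$. By the Cauchy--Schwarz inequality, the $\rho$-mean of $Z$ given $A$, or given $B$, is at most $q_{k-1}+\frac18(v_{k-1}/\varepsilon_k)^{1/2}$. Also, $v_k$ is at most the $\pi_k$-mean of $(Z-q_{k-1})^2$. Hence, for every $k$,
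\[ q_k\ge q_{k-1}+\varepsilon_k(1-2q_{k-1})-\tfrac14(\varepsilon_kv_{k-1})^{1/2},\qquad v_k\le\tfrac12v_{k-1}+2\varepsilon_k . \]
Put $\sigma=\sum_k\varepsilon_k$ and $q=\max_kq_k$. The second inequality gives $\sum_kv_k\le4\sigma$, so that $\sum_k(\varepsilon_kv_{k-1})^{1/2}\le2\sigma$. Summing the first gives $q\ge\sigma(1-2q)-\sigma/2$. As $\sigma\ge1$, we get $q\ge1/6$.

Finally, choose $k$ with $q_k=q$, concatenate iid $\pi_k$-blocks, and shift the result by an independent uniform element of $\{1,\dots,2^k\}$. Then $0$ is exposed with probability at least $q/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Clearly, each of c) and d) implies a).

Assume b). Since $1-e^{-u}\ge\frac12\min(u,1)$, we have $\E e^{-t_1/y}\le e^{-m(y)/(2y)}$, and Chernoff's bound gives
\begin{equation}\label{chern}
\PP\big(T_{2^{k+2}}\le2^km(y)\big)\le\exp\big(-2^km(y)/y\big).
\end{equation}
Choose $y_k$ such that
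\begin{equation}\label{yk}
\sum_k2^k\bar F\big(2^km(y_k)\big)<\infty,\qquad \sum_kp_k<\infty,\quad\text{where } p_k=e^{-2^km(y_k)/y_k}.
\end{equation}
Put $a_n=2^km(y_k)$ for $2^{k+2}\le n<2^{k+3}$. The Borel--Cantelli lemma and \eqref{chern} yield c).

Suppose in addition that $\E t_1=\infty$. We may replace $y_k$ by $\max(k,y_1,\dots,y_k)$ in \eqref{yk}. Indeed, the first series does not increase, and the second becomes at most
\[ \sum_ke^{-2^km(k)/k}+\sum_j\sum_{k\ge j}p_j^{2^{k-j}}\le\sum_ke^{-2^km(1)/k}+\sum_j\frac{p_j}{1-p_j}<\infty . \]
Define $a_n$ from the new $y_k$'s, and put $a_n'=nm(y_k)$ for $2^{k+2}\le n<2^{k+3}$. Then $a_n\le a_n'\le8a_n$ and $a_n'/n\nearrow\infty$. A theorem of W.~Feller (1946) states that $a_n'/n\nearrow\infty$ and $\sum_n\bar F(a_n')<\infty$ imply $\tilde s_1+\dots+\tilde s_n=o(a_n')$ a.s. This sum is therefore $o(\widetilde T_n)$, proving d).

It remains to find an unstable coupling when $\sum_kh_k=\infty$. Taking $y=1$ in the definition of $h_k$ shows that $\E s_1=\infty$. If $\E t_1<\infty$, every coupling is unstable, so we assume that $\E t_1=\infty$.

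Put $\eta_k=\frac12\min(h_{k+2},1)$ and $K=\{k:\eta_k\ge k^{-2}\}$, so that $\sum_{k\in K}\eta_k=\infty$. The function $m(y)/y$ is continuous and decreases from 1 to 0. For $k\in K$, we can therefore choose $y_k$ and $x_k$ with
\[ \exp\big(-2^{k+2}m(y_k)/y_k\big)=\eta_k,\qquad x_k=2^{k+2}m(y_k). \]
The definition of $h_{k+2}$ gives $2^{k+2}\bar F(x_k)\ge\eta_k$. Along $K$ we have $m(y_k)/y_k\to0$, so $y_k\to\infty$ and $m(y_k)\to\infty$.

Let $c_0=0$, and choose $c_1$ with $F(c_1),G(c_1)\ge1/2$. Given $c_j$, choose a finite set $K_j\subset K$ such that $\sum_{k\in K_j}\eta_k\ge2^{10}$ and $m(y_k)\ge c_j$ for $k\in K_j$. Then choose $c_{j+1}\ge c_j+1$ such that
\[ \bar F(c_{j+1})\le\tfrac12\bar F(x_k)\quad\text{and}\quad2^k\bar G(c_{j+1})\le\tfrac12\qquad\text{for }k\in K_j . \]
For $j\ge0$ and $x\ge0$, put
\[ F_j(x)=F\big(\min(\max(x,c_j),c_{j+1})\big)/F(c_{j+1}), \]
and define $G_j$ likewise. These distributions live on $\{0\}\cup(c_j,c_{j+1}]$, and $F=\prod_jF_j$, $G=\prod_jG_j$.

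Let $j\ge1$ and $k\in K_j$. As $\bar F_j(x_k)\ge\bar F(x_k)/2$,
\[ 1-F_j(x_k)^{2^{k-1}}\ge1-e^{-\eta_k/16}\ge\eta_k/32 . \]
Given that $t_1,\dots,t_{2^k}\le y_k$, the mean of $T_{2^k}$ is at most $2^km(y_k)=x_k/4$. Moreover $y_k\ge c_1$, so $G(y_k)\ge e^{-2\bar G(y_k)}\ge e^{-2m(y_k)/y_k}$. By Markov's inequality,
\[ \PP(T_{2^k}\le x_k/2)\ge\tfrac12G(y_k)^{2^k}\ge\eta_k/2 . \]
This bound also holds for sums from $G_j$, because $G_j\ge G$. So Proposition \ref{swap} applies to $F_j$, $G_j$ and $K_j$, with $\varepsilon_k=2^{-10}\eta_k$. Let $(s^{(j)}_n,t^{(j)}_n)$ be the stationary sequence that it provides. For $j=0$, use independent iid sequences from $F_0$ and $G_0$. Take these sequences independent for different $j$, and set
\[ s_n=\max_js_n^{(j)},\qquad t_n=\max_jt_n^{(j)} . \]
The result is stationary and has the prescribed iid marginals.

Fix $j\ge1$. With probability at least $1/12$, the index $0$ is exposed in the $j$'th sequence. Independently, with probability at least $1/2$, we have $t_n^{(i)}=0$ for all $i>j$ and $-2^{\max K_j}<n\le0$. The sequences with $i<j$ are bounded by $c_j$. When both events occur, there are thus $k\in K_j$ and $n<2^k$ with
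\[ \tilde s_n>x_k,\qquad \widetilde T_n\le x_k/2+2^kc_j\le3x_k/4 . \]
Since $x_k/4\ge c_j$, we obtain $\PP(X_0^*\ge c_j)\ge1/24$ for all $j$. Hence $\PP(X_0^*=\infty)>0$, and some ergodic component is an unstable coupling.
\end{proof}

\begin{remark}
The proof that b) implies $X_0^*<\infty$ uses nothing about the joint law. It does not even use independence among the service times. Thus, if identically distributed service times can be attached to a renewal arrival stream in any manner that makes $X_0^*$ infinite with positive probability, then this can also be done with iid service times and jointly stationary input.
\end{remark}

\section{When Independence Is the Worst Case}

We now compare Theorem \ref{thm1} with the test \eqref{ind}. Let $N(x)=\max\{n\ge0:T_n\le x\}$.

\begin{theorem}\label{thm2}
For any $G$, the following are equivalent:
\begin{enumerate}[label=\alph*)]
\item for each $F$ whose independent coupling with $G$ is stable, every coupling is stable;
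\item $\limsup_{x\to\infty}N(x)/\E N(x)<\infty$ a.s.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $U$ is continuous, non-decreasing and unbounded, with $U(0+)=1$. Also $U(x)\le\E N(x)+1\le2U(x)$; see Erickson (1973). So b) says that $\liminf_nU(T_n)/n>0$ a.s.

If b) and \eqref{ind} hold, then $U(\tilde s_n)=o(n)$ a.s. Under any coupling, we then have $U(\tilde s_n)<U(\widetilde T_n)$, and hence $\tilde s_n<\widetilde T_n$, for all large $n$. This proves a).

If b) fails, the Borel--Cantelli lemma shows that $\sum_k\PP(U(T_{2^k})\le2^{k-j})=\infty$ for every $j\ge1$. Choose disjoint finite sets $K_j\subset\{j+2,j+3,\dots\}$ such that the $j$'th series, restricted to $K_j$, has its sum in $[1,2]$. For $k\in K_j$, let $z_k$ be the largest solution of $U(z)=2^{k-j}$, and put $p_k=\PP(T_{2^k}\le z_k)$. Let $F$ give mass $2^{-k}p_k$ to each $z_k$, and its remaining mass to 1. Then $\E U(s_1)\le U(1)+\sum_j2^{1-j}$, so the independent coupling is stable.

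For every $x$, either $x<z_k$ and $2^k\bar F(x)\ge p_k$, or $x\ge z_k$ and $\PP(T_{2^k}\le x)\ge p_k$. Taking $x=2^{k-2}m(y)$ and using \eqref{chern}, we get $h_{k-2}\ge p_k/4$. So $\sum_kh_k=\infty$, and a) fails by Theorem \ref{thm1}.
\end{proof}

We write $f\asymp g$ when $f/g$ is eventually bounded away from 0 and $\infty$.

\begin{example}
If $\bar G(x)\asymp1/x$, then $U(x)\asymp x/\log x$. The bound \eqref{chern} with $y=2^{k/2}$ gives $\liminf_nT_n/(n\log n)>0$ a.s. So independence is the worst case, although $\E t_1=\infty$.
\end{example}

\begin{example}
Suppose that $0<\beta<1$ and
\[ \bar G(x)\asymp x^{-\beta},\qquad \bar F(x)\asymp x^{-\beta}(\log x)^{-1}(\log\log x)^{-\gamma}. \]
By \eqref{ind}, the independent coupling is stable if and only if $\gamma>1$. To evaluate $h_k$, put $u=2^km(y)/y$ and $x=2^km(y)$. When $u\asymp\log k$, we have $2^kx^{-\beta}\asymp u^{1-\beta}$, and so
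\[ 2^k\bar F(x)\asymp k^{-1}(\log k)^{1-\beta-\gamma}. \]
This is the order of $h_k$. For the upper bound, take $u=2\log k$. For the lower bound, note that $e^{-u}\ge k^{-1/2}$ when $u\le\frac12\log k$, and that $\bar F(x)$ increases with $u$. So every coupling is stable if and only if $\gamma>2-\beta$. For $1<\gamma\le2-\beta$, one server suffices under independence, whereas infinitely many servers do not suffice under a suitable coupling. The exponent $1-\beta$ reflects the lower envelope of $T_n$ found by B.E.~Fristedt and W.E.~Pruitt (1971).
\end{example}

\section{Stability under Some Coupling}

For the second question we restrict $G$, while $F$ remains arbitrary.
\begin{assumption}\label{a2}
On some half-line $(x_0,\infty)$, the distribution $G$ has a density $g$, and $xg(x)/\bar G(x)\to\beta\in(0,1)$ as $x\to\infty$.
\end{assumption}
\noindent This is the von Mises condition. It covers the Pareto, Fr\'echet and one-sided stable laws of index $\beta$. It implies that $\bar G$ is regularly varying with index $-\beta$ and that, for large $x$ and $0\le y\le x/2$,
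\begin{equation}\label{reg}
m(x)\le Cx\bar G(x),\qquad \bar G(x-y)-\bar G(x)\le Cy\bar G(x)/x;
\end{equation}
see Chapter 1 of N.H.~Bingham, C.M.~Goldie and J.L.~Teugels (1987). Here and below, $C$ is a finite constant that may change from line to line but does not depend on the scale considered. Put
\[ \delta_k=\sup_{2^k\le x<2^{k+1}}\Big(\frac{\bar F(x)}{\bar G(x)}-1\Big)^+ , \]
and let $Q=\sum_{n\ge1}I(\tilde s_n>\widetilde T_n)$ be the number of customers that customer 0 finds in the system.

\begin{theorem}\label{thm3}
Under Assumption \ref{a2}, the following are equivalent:
\begin{enumerate}[label=\alph*)]
\item some coupling is stable;
\item $\E Q<\infty$ under some coupling;
\item $\sum_k\delta_k^2<\infty$.
\end{enumerate}
\end{theorem}

The square arises as follows. If $F=G$, each service time can be matched with the gap that follows it. An excess $\delta_k$ forces a comparable fraction of the service times of order $2^k$ to span two long gaps. There are just enough close pairs of long gaps if ``close'' means $\delta_k$ times their typical spacing. These customers are then seen by a fraction of order $\delta_k^2$ of all arrivals.

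\begin{proof}
If $Q<\infty$, then $X_0^*<\infty$, so b) implies a).

\medskip
\textit{Proof that c) implies b).} We use the standard representation of iid rv's as maxima of Poisson points. Let $\nu$ and $\mu$ be the measures whose tails, for large $x$, are $\bar\nu(x)=-\log G(x)$ and $\bar\mu(x)=-\log F(x)$. Put $b=2^{1/3}$, and for large $i$ set
\[ J_i=(b^{i-1},b^i],\qquad \lambda_i=\tfrac12\nu(J_i),\qquad \theta_i=\lambda_i^{-1}\sup_{b^i\le x<b^{i+1}}\big(\bar\mu(x)-\bar\nu(x)\big)^+ . \]
Regular variation gives $\lambda_i\asymp\lambda_{i-1}\asymp\bar G(b^i)$. Since $\bar\mu-\bar\nu\le2(\bar F-\bar G)^+$ eventually, $\theta_i\le C\delta_{\lfloor i/3\rfloor}$. Hence $\sum_i(\theta_i^2+\lambda_i)<\infty$. Fix a large $i_0$ such that $\theta_i\le1/2$ for $i\ge i_0$. Define $\ell_i$ by $1-e^{-\lambda_{i-1}\ell_i}=\theta_i$, so that $\lambda_{i-1}\ell_i\le2\theta_i$.

The following construction is made independently for each $i\ge i_0$. A point $(r,x)$ has position $r$ and size $x$. Let $A_i$ and $B_i$ be independent Poisson processes on $\R\times J_i$ and $\R\times J_{i-1}$, both with intensity $\frac12\,dr\,\nu(dx)$. To the point of $A_i$ at position $r$, attach the window $H_r=(r-1-\ell_i,\,r-1]$ and an independent copy $B^r$ of $B_i$, restricted to positions in $H_r$. \textit{Mark} the point if $B^r$ is non-empty. Given $A_i$ and $B_i$, the marks are iid with probability $\theta_i$.

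Let $r^-$ be the position of the preceding point of $A_i$. The intervals $H_r'=H_r\cap(r^--1,\infty)$ are disjoint. Let $B_i'$ agree with $B^r$ on each $H_r'$, and with $B_i$ elsewhere. Given $A_i$, the process $B_i'$ has the law of $B_i$. We now define two collections.
\begin{itemize}
\item The \textit{gap points} are the points of $A_i$ and of $B_i'$.
\item The \textit{service points} are the points of $B_i$, the unmarked points of $A_i$, and a point $(r-1-\ell_i,\,b^{i+1})$ for each marked point of $A_i$ at position $r$.
\end{itemize}
After superposition over $i\ge i_0$, each collection is a Poisson process, and the pair is translation invariant in law. The size intensity of the gap points is at most $\nu$. For $b^i\le x<b^{i+1}$ and $i\ge i_0$, service points larger than $x$ have rate at least $\bar\nu(x)+\theta_i\lambda_i\ge\bar\mu(x)$.

Let $s_n'$ and $t_{n+1}'$ be the largest sizes of a service point and of a gap point with position in $[n,n+1)$, or 0 if there is none. Each of these sequences is iid. Moreover, $t_n'$ is stochastically smaller than $G$, and $\max(s_n',b^{i_0})$ is stochastically larger than $F$. Independent randomization at each index now gives a stationary sequence $(s_n,t_n)$ with the prescribed iid marginals and
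\[ s_n\le\max(s_n',b^{i_0}),\qquad t_n\ge t_n' . \]

The \textit{delay} of a service point $(r,x)$ is the least $D\ge0$ for which $[r,r+D]$ contains either a gap point of size at least $x$, or two gap points at distance at least 1 whose sizes sum to at least $x$. If $r+D<0$ and $\lfloor r\rfloor=-n$, then $x\le\widetilde T_n$. So $Q$ is at most the number of service points with $r<0\le r+D$, plus $\sum_nI(\widetilde T_n<b^{i_0})$. The last sum has finite mean. By Campbell's formula, it suffices to show that the mean total delay per unit length is finite. There are four cases at level $i$.
\begin{enumerate}[label=(\roman*)]
\item Unmarked points of $A_i$, and points of $B_i$ outside the intervals $H_r'$, are themselves gap points. Their delay is 0.
\item A point of $B_i$ in $H_r'$ is smaller than the gap point at $r$, so its delay is at most $\ell_i+1$. Such points have rate at most $\lambda_i\lambda_{i-1}\ell_i\le2\lambda_i\theta_i$.
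\item Consider a marked point at $r$ with $r-r^-\ge1$. If $H_r'=H_r$, then $H_r$ contains a point of $B_i'$. Otherwise $H_r$ contains $r^-$. Together with the point at $r$, this gives two gap points at distance at least 1, each larger than $b^{i-2}=b^{i+1}/2$. The corresponding service point has delay at most $\ell_i+1$. The rate is at most $\lambda_i\theta_i$.
\item Marked points with $r-r^-<1$ have rate at most $\lambda_i^2\theta_i$. Using the point at $r$ and the first point of $A_i$ after $r+1$, we see that the mean delay is at most $\ell_i+2+1/\lambda_i$.
\end{enumerate}
Level $i$ thus contributes at most $C(\theta_i^2+\lambda_i)$. So $\E Q<\infty$, and the same holds for almost every ergodic component.

\medskip
\textit{Proof that a) implies c).} Take a stable coupling, and choose $w$ with $\PP(X_0^*\le w)>0$. By ergodicity, the indices $n$ with $X_n^*\le w$ cut $\Z$ into finite \textit{cycles} $\Gamma=\{n',\dots,n''-1\}$, where $n'<n''$ are consecutive such indices. Since $X^*_{n''}\le w$,
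\begin{equation}\label{cyc}
\max_{n\in\Gamma}s_n\le w+\sum_{n\in\Gamma}t_{n+1}.
\end{equation}
Let $\Gamma_0$ be the cycle containing 0, and let $L$ be its length. Write $Y(\Gamma)=\sum_{n\in\Gamma}Y_n$. If $(Y_n)$ is bounded and jointly stationary with the input, and $S$ is a set of integers, then
\begin{equation}\label{mtp}
\E[Y_0;\,L\in S]=\E[Y(\Gamma_0)/L;\,L\in S].
\end{equation}
This standard mass transport identity follows on shifting the $n$'th term on the right by $-n$.

Suppose that $\sum_k\delta_k^2=\infty$. We first select scales. Put $d_k=\frac14\min(\delta_k,1)$. For large $k$ with $\delta_k\ge1/k$, the second bound in \eqref{reg} allows us to choose $x_k$ such that $x_k+w\in[2^k,2^{k+1})$ and
\[ \bar F(x_k+w)\ge(1+d_k)p_k,\qquad\text{where } p_k=\bar G(x_k). \]
The sum of $d_k^2$ over these $k$ diverges. By regular variation, $p_l\le C2^{-\beta(l-k)/2}p_k$ for $l\ge k$. Put $u_k=d_k/p_k$. If $k<l$ and $u_k,u_l$ lie in the same interval $[2^j,2^{j+1})$, then $d_l\le C2^{-\beta(l-k)/2}d_k$. We keep only the smallest index for each such interval. This leaves a set $K$ with $\sum_{k\in K}d_k^2=\infty$ and
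\begin{equation}\label{lac}
\sum_{k\in K}u_kI(u_k<z)\le4z\qquad\text{for all } z>0 .
\end{equation}

Fix $k\in K$ and drop the subscript. Put $\zeta_n=I(t_{n+1}>x)$. By independent thinning, construct iid indicators $\xi_n\le I(s_n>x+w)$ with mean $(1+d)p$. Then $\E(\xi_0-\zeta_0)=dp$. We split this expectation according to the value of $L$, using a constant $\varepsilon\in(0,1)$ chosen below.

First let $\Gamma$ be a cycle of length at most $j=\lfloor\varepsilon u\rfloor$. We have
\[ \xi(\Gamma)-\zeta(\Gamma)\le(\xi(\Gamma)-1)^++I\big(\xi(\Gamma)\ge1,\ \zeta(\Gamma)=0\big). \]
Put $\tau_n=t_{n+1}I(t_{n+1}\le x)$ and $V_n=\sum_{0<|i-n|\le j}\tau_i$. On the event in the last indicator, $\tau(\Gamma)>x$ by \eqref{cyc}. So the right side is at most $Y(\Gamma)$, where
\[ Y_n=\xi_n(\xi_{n+1}+\dots+\xi_{n+j})+\frac{\tau_n}{x}\,I(\tau_n+V_n>x). \]
The rv's $\tau_0$ and $V_0$ are independent. By \eqref{reg}, $\E\tau_0\le Cxp$, $\E V_0\le Cjxp$, and
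\[ \E Y_0\le4jp^2+\frac{\E\tau_0}{x}\,\PP(V_0>x/2)+\E\big[\bar G(x-V_0)-\bar G(x);\,V_0\le x/2\big]\le Cjp^2 . \]
As $jp\le\varepsilon d$, \eqref{mtp} shows that we can fix $\varepsilon$, independently of $k$, so that
\begin{equation}\label{short}
\E[\xi_0-\zeta_0;\,L\le\varepsilon u]\le dp/4 .
\end{equation}

For the longer cycles, let $r$ run through $1,2,4,\dots$, and put $E_r=\{r\le L<2r\}$ and $q_r=\PP(E_r)$. On $E_r$, we have $\Gamma_0\subset(-2r,2r)$.

If $rp\le1$, let $R=\sum_{|n|<2r}\xi_n$. On $E_r$ we have $\xi(\Gamma_0)\le2+(R-2)^+$, while
\[ \E[((R-2)^+)^2]\le\E[R(R-1)(R-2)]\le C(rp)^3 . \]
By \eqref{mtp} and the Cauchy--Schwarz inequality,
\begin{equation}\label{medium}
\E[\xi_0-\zeta_0;\,E_r,\,L>\varepsilon u]\le2\,\E[1/L;\,E_r,\,L>\varepsilon u]+Cp\,(q_r\,rp)^{1/2}.
\end{equation}

If $rp>1$, let $M$ be the maximum of $|\xi(J)-\zeta(J)-dp|J||$ over integer intervals $J\subset(-2r,2r)$. Doob's inequality, applied separately to the iid sequences $\xi$ and $\zeta$, gives $\E M^2\le Crp$. In the same way as before,
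\begin{equation}\label{long}
\E[\xi_0-\zeta_0;\,E_r]\le dp\,q_r+Cp\,\big(q_r/(rp)\big)^{1/2}.
\end{equation}

For large $k$, $\sum_{r>1/p}q_r\le\PP(L>1/p)\le1/4$. We add \eqref{short}--\eqref{long}, multiply by $u=d/p$, and restore the subscript. With $\phi(z)=\min(z,1/z)^{1/2}$, this gives
\[ \tfrac12d_k^2\le2\,\E[u_k/L;\,u_k<L/\varepsilon]+C\sum_rd_k\,q_r^{1/2}\,\phi(rp_k). \]
Now sum over any finite set of large $k\in K$, and let $\Sigma$ be the corresponding sum of the $d_k^2$. By \eqref{lac}, the first terms on the right add up to at most $8/\varepsilon$. The geometric decay of $p_k$ implies that the matrix $\phi(rp_k)$ has bounded row and column sums. By the Cauchy--Schwarz inequality, the second terms therefore add up to at most $C\Sigma^{1/2}(\sum_rq_r)^{1/2}=C\Sigma^{1/2}$. So $\Sigma/2\le8/\varepsilon+C\Sigma^{1/2}$. This bounds $\Sigma$ and contradicts $\sum_{k\in K}d_k^2=\infty$.
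\end{proof}

\begin{example}\label{ex3}
Let $G$ satisfy Assumption \ref{a2} and let $\bar F(x)/\bar G(x)\to c\in(0,\infty)$. For Pareto tails, this is the case of equal indices in Example 1 of Foss and Glynn (2025). The independent coupling is unstable, by \eqref{ind}. By Theorem \ref{thm3}, a stable coupling exists if $c<1$, and none exists if $c>1$. To examine $c=1$, suppose that $\gamma>0$ and that, for large $x$,
\begin{equation}\label{crit}
\bar G(x)=x^{-\beta},\qquad \bar F(x)=x^{-\beta}\big(1+(\log x)^{-\gamma}\big).
\end{equation}
Then $\delta_k\asymp k^{-\gamma}$, so a stable coupling exists if and only if $\gamma>1/2$.

Couplings in which the pairs $(s_n,t_{n+1})$ are iid cannot reach this threshold. By \eqref{GM}, their stability requires $\E[((s_0-t_1)^+)^\beta]<\infty$. This implies $\E(s_0^\beta-t_1^\beta)^+<\infty$, and so $\int^\infty(\bar F-\bar G)(x)\,x^{\beta-1}dx<\infty$, which means that $\gamma>1$.
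\end{example}

When $\E t_1=\infty$, one server and infinitely many servers have the same stability condition under independence, and also under the worst coupling. However, case (ii) of our construction serves two long jobs during a single gap. The final result confirms that the two queues differ under the best coupling.

\begin{proposition}\label{single}
If \eqref{crit} holds with $0<\beta<1$ and $1/2<\gamma<1$, then $X_0^*<\infty$ a.s.\ under some coupling, but $W_0^*=\infty$ a.s.\ under every coupling.
\end{proposition}

\begin{proof}
Only the second claim is new. Suppose that some coupling has finite stationary waiting times $W_i^*$. For large $k$, put $n=\lceil2^{\beta k}\rceil$, $M=nk^4$, $z=2^kk^{6/\beta}$, $\chi_i=\min(1,W_i^*/z)$, and
\[ Y_i=\exp\Big(-2^{-k}\sum_{l=i-n}^{i-1}t_{l+1}\Big)-\exp\Big(-2^{-k}\sum_{l=i-n}^{i-1}s_l\Big). \]
Then $Y_0\le\min(1,2^{-k}W_0^*)$. By \eqref{crit}, as $\lambda\to0$, we have $1-\E e^{-\lambda s_1}\asymp\lambda^\beta$ and $\E e^{-\lambda t_1}-\E e^{-\lambda s_1}\asymp\lambda^\beta|\log\lambda|^{-\gamma}$. Hence $\Delta_k=\E Y_0\asymp k^{-\gamma}$.

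For $1\le i\le M$, the bound $|W^*_{l+1}-W^*_l|\le s_l+t_{l+1}$ gives $\E|\chi_i-\chi_0|\le CMz^{-\beta}\le Ck^{-2}$. Each of the two terms of $Y_i$ forms a bounded $n$-dependent sequence, so
\[ \E\Big|\frac1M\sum_{i=1}^MY_i-\Delta_k\Big|\le C(n/M)^{1/2}=Ck^{-2}. \]
By stationarity, $\E Y_0\chi_0=M^{-1}\sum_{i=1}^M\E Y_i\chi_i\le\Delta_k\E\chi_0+Ck^{-2}$. Since $\E\chi_0\to0$ as $k\to\infty$, for large $k$ we get
\[ \tfrac12\Delta_k\le\E\big[\min(1,2^{-k}W_0^*);\ W_0^*<2^kk^{6/\beta}\big]+Ck^{-2}. \]
The sum over $k\le\kappa$ of the rv's inside this expectation is at most $C\log\kappa$, whatever the value of $W_0^*$. The left sides sum to order $\kappa^{1-\gamma}$, a contradiction. By ergodicity, $W_0^*=\infty$ a.s.
\end{proof}

\begin{remark}
Regular variation alone would not suffice in Theorem \ref{thm3}. The coupling $s_n=t_{n+1}+1$ is always stable. For it, $\delta_k\ge\PP(t_1=2^k)/\bar G(2^k)$, and these ratios need not be square summable when $\bar G$ is regularly varying. We have not determined the criterion for the existence of a stable coupling for a general infinite mean $G$, in particular for $\beta=0$ or $\beta=1$.
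\end{remark}

\end{document}
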